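# A short convergence proof for the inexact trace minimization method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sameh and Tong's convergence theorem for the trace minimization method with inexact conjugate gradient solves is given a short, self-contained proof. The setting is theirs: a symmetric positive definite pencil, no shifts, and exact arithmetic. One conjugate gradient step per inner system is shown to suffice. The Ritz vectors converge to eigenvectors, up to signs and orthogonal transformations among vectors whose Ritz values have the same limit. An example shows that this qualification is unavoidable.

*MSC:* 65F15

*Keywords:* Trace minimization; Conjugate gradient method; Eigenvalue; Eigenvector

## 1. Introduction

Consider the problem of finding a few eigenpairs of

$$Ax=\lambda Bx, \tag{1.1}$$

with $A$ and $B$ real symmetric positive definite matrices of order $n$. (If only $B$ is positive definite, one first adds a suitable multiple of $B$ to $A$.) The trace minimization method of Sameh and Wisniewski [9] improves a $B$-orthonormal block $X_k$ of $s$ vectors by a correction that lowers $\mathrm{tr}(X_k^{\mathrm T}AX_k)$. The correction comes from $s$ linear systems, which in practice are solved only roughly by the conjugate gradient method (CG).

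The main theorem of Sameh and Tong [8, Theorem 3.4] justifies this practice. It states that the columns of $X_k$ converge to $s$ eigenvectors if every CG run reduces its residual by a fixed factor $\gamma<1$. Their proof uses a formula for the exact correction, and the monotonicity of the CG error, to show that the trace does not increase. To show that the corrections tend to zero, it diagonalizes a Gram matrix, compares two interlaced sequences of traces, and bounds certain diagonal entries from below. It ends by deducing that the projected residuals tend to zero. The passage from small residuals to a single limit is not carried out.

Absil, Baker, Gallivan and Sameh [2] later studied trace minimization in the framework of model-based trust-region methods; see also [1]. For descent methods in general, a single limit is usually obtained from a Łojasiewicz inequality [3]. Liu, Wu and So [6] proved such an inequality, with exponent $1/2$, for weighted traces under orthogonality constraints, by estimating the distance to the set of critical points.

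In this paper we start from the observation that a CG correction is $B$-orthogonal to the old vector and $A$-orthogonal to the new one. By Pythagoras' theorem, the trace then drops by at least the squared $A$-norm of the correction. This gives everything that the argument of [8, Section 3.1] derives about the outer iteration, in a few lines (Lemma 3.1). We then supply the passage to the limit. That step follows the pattern of [3,6], but a scalar residual bound of the kind due to Temple [10] and Kato [5] replaces the Łojasiewicz theory, and we prove the bound directly. The only fact quoted beyond elementary linear algebra is the defining orthogonality property of CG.

Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 shows that the conclusion cannot be improved to literal convergence of each column at a repeated eigenvalue.

We denote the eigenvalues of (1.1) by $\lambda_1,\dots,\lambda_n$, and $B$-orthonormal eigenvectors by $y_1,\dots,y_n$. For a matrix $M$ with $n$ rows we put $\|M\|_A^2=\mathrm{tr}(M^{\mathrm T}AM)$, so that $\|MC\|_A\le\|M\|_A\|C\|_2$. The symbol $\succeq$ is the positive semidefinite order. Constants in $O(\cdot)$ do not depend on $k$.

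## 2. The trace minimization method

The following is [8, Algorithm 2], run in exact arithmetic and without its termination test.

**Algorithm 1.** Inexact trace minimization.

Take any $n\times s$ matrix $Z_1$ of rank $s$. For $k=1,2,\dots$, do

1. Find a basis $X_k=(x_{k,1},\dots,x_{k,s})$ of $\mathrm{span}\{Z_k\}$ with
$$X_k^{\mathrm T}BX_k=I,\qquad X_k^{\mathrm T}AX_k=\Theta_k=\mathrm{diag}(\theta_{k,1},\dots,\theta_{k,s}),\qquad \theta_{k,1}\le\dots\le\theta_{k,s}.$$
Its residual is $R_k=AX_k-BX_k\Theta_k$.
2. Let $P$ be the orthogonal projector onto the null space of $X_k^{\mathrm T}B$. For each $i$, apply some steps of CG, starting from zero, to the inner system
$$(PAP)d=PAx_{k,i}. \tag{2.1}$$
Call the result $d_{k,i}$; it is zero if the right-hand side is zero.
3. Put $\Delta_k=(d_{k,1},\dots,d_{k,s})$ and $Z_{k+1}=X_k-\Delta_k$.

End for

The matrices $X_k$ are bounded, since they are $B$-orthonormal. The hypothesis of [8] is that, for some $\gamma<1$ and all $k,i$,

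$$\|PAx_{k,i}-(PAP)d_{k,i}\|_2\le\gamma\|PAx_{k,i}\|_2. \tag{2.2}$$

We assume only the following consequence of (2.2): *at least one CG step is taken whenever the right-hand side of (2.1) is nonzero.*

Recall the Galerkin property of CG [4], [7, Section 6.7]. For a symmetric positive definite system $Md=g$, the $l$th iterate $d$ from zero lies in $\mathrm{span}\{g,Mg,\dots,M^{l-1}g\}$, and $g-Md$ is orthogonal to that space.

We apply this to $M=PAP$ on the range of $P$. It gives $Pd_{k,i}=d_{k,i}$, and it shows that the CG residual $PAx_{k,i}-PAd_{k,i}$ is orthogonal to both $d_{k,i}$ and $PAx_{k,i}$. These three facts give, in turn,

$$X_k^{\mathrm T}Bd_{k,i}=0, \tag{2.3}$$

$$d_{k,i}^{\mathrm T}A(x_{k,i}-d_{k,i})=0, \tag{2.4}$$

$$\|PAx_{k,i}\|_2\le\|PAd_{k,i}\|_2. \tag{2.5}$$

## 3. A convergence result

Two lemmas precede the theorem. The first shows that the residuals vanish in the limit, and the second that the subspaces converge. Write $t_k=\mathrm{tr}\,\Theta_k=\|X_k\|_A^2$. The use of this quantity, and identity (3.2) below, go back to [8,9].

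**Lemma 3.1.** *Every $Z_k$ has rank $s$, and*

$$\|\Delta_k\|_A^2\le t_k-t_{k+1},\qquad R_k=O(\|\Delta_k\|_A). \tag{3.1}$$

*Hence the positive numbers $t_k$ decrease to a limit $t$, and $\Delta_k\to0$, $R_k\to0$.*

**Proof.** By (2.3),

$$Z_{k+1}^{\mathrm T}BZ_{k+1}=I+\Delta_k^{\mathrm T}B\Delta_k\succeq I. \tag{3.2}$$

So $Z_{k+1}$ has rank $s$, and $X_{k+1}=Z_{k+1}C$ with $I=C^{\mathrm T}(Z_{k+1}^{\mathrm T}BZ_{k+1})C\succeq C^{\mathrm T}C$. By (2.4), the decomposition $X_k=Z_{k+1}+\Delta_k$ is $A$-orthogonal column by column. Therefore

$$t_{k+1}=\|Z_{k+1}C\|_A^2\le\|Z_{k+1}\|_A^2=t_k-\|\Delta_k\|_A^2 .$$

The matrix $I-BX_kX_k^{\mathrm T}$ annihilates $\mathrm{span}\{BX_k\}$, which is the range of $I-P$. Hence, by (2.5),

$$R_k=(I-BX_kX_k^{\mathrm T})AX_k=(I-BX_kX_k^{\mathrm T})PAX_k=O(\|\Delta_k\|_A).\qquad\square$$

**Lemma 3.2.** *The matrices $X_kX_k^{\mathrm T}$ converge, at least geometrically.*

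**Proof.** Choose $\delta>0$ such that distinct eigenvalues differ by at least $\delta$. Let $x=\sum_j\xi_jy_j$ be a column of $X_k$, so that $\sum_j\xi_j^2=1$. Its Ritz value is $\theta=\sum_j\xi_j^2\lambda_j$ and its residual is $r=Ax-\theta Bx$. If $\mu$ is an eigenvalue nearest to $\theta$, then

$$\delta|\lambda_j-\mu|\le(\lambda_j-\mu)^2\le4(\lambda_j-\theta)^2$$

for all $j$. Averaging with the weights $\xi_j^2$ gives

$$\delta|\theta-\mu|\le4\sum_j\xi_j^2(\lambda_j-\theta)^2=4\,r^{\mathrm T}B^{-1}r.$$

Sum over the columns and use (3.1). For a constant $c>1$ we obtain

$$|t_k-m_k|\le c\,(t_k-t_{k+1}), \tag{3.3}$$

where $m_k$ is a sum of $s$ eigenvalues, with repetitions allowed. Thus $m_k\to t$. There are only finitely many such sums, so $m_k=t$ for all large $k$, and (3.3) becomes

$$t_{k+1}-t\le(1-1/c)(t_k-t).$$

Consequently $\|\Delta_k\|_A\le(t_k-t)^{1/2}$ decays geometrically. The matrix $C$ of the previous proof satisfies $CC^{\mathrm T}=(Z_{k+1}^{\mathrm T}BZ_{k+1})^{-1}$, so

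$$X_{k+1}X_{k+1}^{\mathrm T}=(X_k-\Delta_k)(I+\Delta_k^{\mathrm T}B\Delta_k)^{-1}(X_k-\Delta_k)^{\mathrm T}=X_kX_k^{\mathrm T}+O(\|\Delta_k\|_A).$$

Summing these increments proves the lemma. □

**Theorem 3.3.** *Let $A$ and $B$ be symmetric positive definite. Suppose that the inner solves of Algorithm 1 satisfy (2.2), or merely take at least one CG step for each nonzero right-hand side. Then there are an $n\times s$ matrix $X_*$ and a diagonal matrix $\Lambda$ with*

$$AX_*=BX_*\Lambda,\qquad X_*^{\mathrm T}BX_*=I,$$

*and orthogonal matrices $Q_k$ commuting with $\Lambda$, such that*

$$X_kQ_k\to X_*,\qquad\Theta_k\to\Lambda .$$

**Proof.** Every accumulation point $X$ of the bounded sequence $X_k$ is $B$-orthonormal, and $X^{\mathrm T}AX$ is diagonal with ascending entries. Fix one such point $X_*$ and put $\Lambda=X_*^{\mathrm T}AX_*$. Since $R_k\to0$, we have $AX_*=BX_*\Lambda$.

By Lemma 3.2, any accumulation point $X$ satisfies $XX^{\mathrm T}=X_*X_*^{\mathrm T}$. So $X$ and $X_*$ are $B$-orthonormal bases of one subspace, and $X=X_*Q^{\mathrm T}$ with $Q$ orthogonal. The similar matrices $X^{\mathrm T}AX=Q\Lambda Q^{\mathrm T}$ and $\Lambda$ are both diagonal and ascending, hence equal. Thus $Q$ commutes with $\Lambda$.

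Now let $X_*Q_k^{\mathrm T}$ be an accumulation point nearest to $X_k$. A bounded sequence approaches its set of accumulation points, so $X_k-X_*Q_k^{\mathrm T}\to0$. Both limits follow. □

Because $Q_k$ commutes with $\Lambda$, it mixes only columns whose Ritz values have the same limit. Every column of $X_k$ therefore approaches the eigenspace of one fixed eigenvalue. If the $i$th diagonal entry of $\Lambda$ occurs in $\Lambda$ only once, then $x_{k,i}$ itself, with suitable signs, converges to an eigenvector. This holds even when that entry is a multiple eigenvalue of (1.1).

As in [8], the limiting eigenvalues need not be the smallest ones: an iteration started on any $s$ eigenvectors stays in their span.

## 4. Repeated eigenvalues

This section is not needed for the proof. It explains why the phrase "converge to $s$ eigenvectors" in [8] must be understood as in Theorem 3.3.

Step 1 leaves the signs of the columns free, and it leaves an orthogonal transformation free when Ritz values coincide. One might hope that a good convention for these choices would remove the matrices $Q_k$. No convention does.

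**Proposition 4.1.** *Let $s=2$ and*

$$A=\mathrm{diag}(1,2,8,1,2,8),\qquad B=\mathrm{diag}(1,1,4,1,1,4).$$

*Take one CG step for the first column and two for the second. For a suitable $Z_1$, condition (2.2) holds with $\gamma=0.8$, and $\theta_{k,1}<\theta_{k,2}$ for all $k$, yet the lines $\mathrm{span}\{x_{k,1}\}$ accumulate at both the first and the fourth coordinate axis.*

**Proof.** The pencil consists of two copies of $A_0=\mathrm{diag}(1,2,8)$, $B_0=\mathrm{diag}(1,1,4)$. Start with one column supported in each block. Then $P$ is block diagonal, and each column is corrected within its own block. As long as the corrected columns have different Rayleigh quotients, step 1 only scales and sorts them.

Scale a column to the form $x=(1,\varepsilon,\varepsilon v/4)^{\mathrm T}$ in its block. Its Rayleigh quotient is

$$\theta=1+\frac{w}{1+w},\qquad w=\varepsilon^2(1+v^2/4). \tag{4.1}$$

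Two CG steps solve the two-dimensional inner system exactly. The new column is then a multiple of $A_0^{-1}B_0x$, so $(\varepsilon,v)$ becomes $(\varepsilon/2,v)$.

For one step, note that $PA_0x$ is a multiple of $h=(-\varepsilon(1+v^2),1,v)^{\mathrm T}$. The correction is $h\,(h^{\mathrm T}A_0x)/(h^{\mathrm T}A_0h)=\alpha\varepsilon h$, and the new parameters are $(\varepsilon',v')$, where

$$\alpha=\frac{1+v^2}{2+8v^2+\varepsilon^2(1+v^2)^2},\qquad \varepsilon'=\frac{(1-\alpha)\varepsilon}{1+\alpha\varepsilon^2(1+v^2)},\qquad v'=\frac{1-4\alpha}{1-\alpha}\,v .$$

Let $u=v^2$ range over $J=[1/12,1/10]$. As $\varepsilon\to0$, uniformly on $J$,

$$\frac{\varepsilon'}{\varepsilon}\to\frac{1+7u}{2+8u}\in[0.59,0.61],\qquad v'^2\to\frac{u(2-4u)^2}{(1+7u)^2}\in[0.088,0.093].$$

Both limits are monotone on $J$, so the ranges can be checked at the endpoints. The ratio of the final to the initial CG residual norm tends uniformly to $3\sqrt u/(1+4u)\le3/4$. Hence, for a small $\varepsilon_0>0$, both updates preserve the region $0<\varepsilon\le\varepsilon_0$, $v^2\in J$. In that region the one-step update satisfies (2.2) with $\gamma=0.8$ and multiplies $\varepsilon$ by a factor in $[0.55,0.65]$.

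Start both columns in this region with $v=3/10$. Take $\varepsilon$ rational in the first block and equal to a transcendental number $\tau$ in the second. At every step, the Rayleigh quotient in the first block is rational. In the second it is $\varphi(\tau)$, where $\varphi$ is a rational function with rational coefficients and $\varphi(0)=1<\varphi(\tau)$. Since $\varphi$ is nonconstant, $\varphi(\tau)$ is irrational. By induction, the two Ritz values never coincide.

Suppose the first column stayed in one block from some step on. Its $\varepsilon$ would be at least a positive constant times $0.55^k$, while that of the second column would be a constant times $0.5^k$. By (4.1), this contradicts $\theta_{k,1}<\theta_{k,2}$. So the first column visits each block infinitely often. Since $\varepsilon\to0$ in both blocks, the claim follows. □

## 5. Conclusions

For a positive definite pencil, convergence of the unshifted trace minimization method follows from the Galerkin property of CG. That property bounds the residual by the correction, and the squared correction by the decrease of the trace. A scalar residual bound then shows that the subspaces converge geometrically. Neither a residual tolerance nor simplicity of the eigenvalues is required. The shifted variants of [8], whose inner systems may be indefinite, lie outside both the original theorem and the present proof.
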